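\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\len}{\mathrm{len}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\E}{\mathbb{E}}

\title{Trading the Majority Vote for Sparsity\\ in Random Forest Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majoritary reason explains a prediction of a random forest by fixing the votes of more than half of its trees. If only predictions with vote margin $\gamma$ must be preserved, each with a fixed high probability, subsampling reduces this number to $O(\gamma^{-2})$. We show that this quadratic cost is due to adding up votes, and that it can be avoided. For every forest, we combine $O(\gamma^{-2})$ sampled trees by a monotone circuit of polynomial size. The new classifier preserves predictions in the same sense. \emph{Every} one of its predictions has an exact abductive explanation made of $O(\gamma^{-3/2})$ root-to-leaf paths, which is found in linear time. Alternatively, one chosen class can be explained with $O(\gamma^{-1})$ paths, which is optimal in the worst case, while the other class stays at $O(\gamma^{-2})$. In contrast, using the recently proved Gotsman--Linial bound, we exhibit a forest for which every substitute forest or boosted ensemble of polynomial size has, in each class, a prediction whose explanations need $\gamma^{-2}/\mathrm{polylog}(1/\gamma)$ features. If short explanations are required only at margin $\gamma$ and with high probability, the exponent can be lowered strictly below $3/2$. The construction also gives monotone Boolean functions with maximum sensitivity at most $s$ and total influence $\Omega(s^{2/3})$, improving the exponent $0.61$ recorded for a question of Servedio and Tan.
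\end{abstract}

\section{Introduction}

When a learned model takes part in a decision about a loan or a treatment, the person concerned may ask which facts determined the outcome. An \emph{abductive explanation} answers with a set of feature values that forces the prediction, whatever the remaining features are \cite{INM19}. Such an answer cannot be refuted by a counterexample, but it is useful only if it is short.

Random forests \cite{Breiman01} are a hard case. Their accuracy comes from the agreement of many weak trees, and many features may have to be fixed to force that agreement. Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{ABBKLM21} introduced \emph{majoritary reasons}, which force the votes of more than half of the trees, and studied how much sparsity can be bought with computation time. No amount of time, however, yields an explanation shorter than the shortest one that the classifier admits.

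This suggests looking at the voting rule itself. Suppose that a fraction $\frac12+\gamma$ of the trees vote for the winning class. About $\gamma^{-2}$ random trees must be consulted to find the winner, and a majoritary reason for their vote involves half of them. Must \emph{justifying} the decision take as many trees as \emph{making} it? We show that it takes polynomially fewer, provided that the votes are combined differently.

\paragraph{Related Work.}
Subset-minimal abductive explanations are called sufficient reasons \cite{SCD18,DH20}. For random forests they are {\sf DP}-complete to recognize \cite{IM21}, and they are computed with SAT solvers or by compilation \cite{IM21,JD26}. Compiling a forest into an equivalent circuit or tree \cite{JD26,VS20} leaves its sufficient reasons unchanged. Probabilistic explanations \cite{RSG18} keep the classifier and give up exactness. We keep exactness and allow the classifier to change slightly. Our standard of fidelity is that of the subsampling argument in margin theory \cite{SFBL98}.

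Turning a small bias into a reliable bit with a monotone circuit is the amplification problem of Valiant \cite{Valiant84} and Boppana \cite{Boppana89}. Read in our terms, the usual recursive amplifiers already improve on the exponent $2$. Recursive majority, which is also used to build small quorums \cite{Kumar91}, gives about $1.71$, and Valiant's formula gives about $1.64$. The closest question is that of Servedio and Tan on the total influence of monotone functions of maximum sensitivity $s$ \cite{ODonnell12}. The best published example that we know of has influence about $s^{0.61}$ \cite{OS07}.

Two earlier ideas enter our construction. Talagrand's random DNF \cite{Talagrand96}, used by O'Donnell and Wimmer to approximate majority \cite{OW07}, has short certificates for one class, at the price of exponential size. Benjamini, Schramm and Wilson \cite{BSW05} built monotone functions from near-critical percolation on a layered graph.

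\paragraph{Contributions.}
We introduce \emph{traced reasons}, the counterpart of majoritary reasons for trees combined by a monotone circuit. Our main result (Proposition~\ref{prop:main}) is a family of polynomial-size voting rules, applicable to every forest, whose traced reasons are short on every instance. The table lists the number of tree paths per explanation when each prediction of margin $\gamma$ is preserved with a fixed high probability. All three rules use $O(\gamma^{-2})$ trees.

\begin{center}
\begin{tabular}{lcc}
\hline
voting rule & class $1$ & class $0$\\
\hline
majority of a subsample & $O(\gamma^{-2})$ & $O(\gamma^{-2})$\\
Proposition~\ref{prop:main}, balanced & $O(\gamma^{-3/2})$ & $O(\gamma^{-3/2})$\\
Proposition~\ref{prop:main}, one-sided & $O(\gamma^{-1})$ & $O(\gamma^{-2})$\\
\hline
\end{tabular}
\end{center}

The bound $O(\gamma^{-1})$ is optimal in the worst case among all classifiers (Proposition~\ref{prop:universal}). For forests and boosted ensembles of polynomial size, the first row is optimal in the worst case up to logarithmic factors, even with new trees and minimal sufficient reasons (Proposition~\ref{prop:flat}). That lower bound relies on the recent preprint \cite{GL26}, which no other result here uses. We also show that $3/2$ is not the optimal exponent when explanations only have to be short with high probability at margin $\gamma$ (Proposition~\ref{prop:typical}). Finally, we raise the exponent in the Servedio--Tan question to $2/3$ (Proposition~\ref{prop:influence}).

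Throughout, explanations are exact for the new classifier, which is meant to be deployed in place of the forest. They need not be explanations for the original forest. We do not determine the optimal exponent for explaining both classes. All proofs are collected at the end of the paper.

\section{Preliminaries}

An \emph{instance} is a vector $\vec x\in\{0,1\}^n$, and a \emph{classifier} is a map $G:\{0,1\}^n\to\{0,1\}$. A \emph{term} is a conjunction of literals, and its size is the number of these literals. An \emph{abductive explanation} for $\vec x$ given $G$ is a term satisfied by $\vec x$ such that $G(\vec y)=G(\vec x)$ for every $\vec y$ satisfying it. One of least size is a \emph{minimal sufficient reason}.

Decision trees test each feature at most once per path. The literals on the path followed by $\vec x$ in a tree $T$ form the \emph{direct reason} for $\vec x$ given $T$. For a \emph{random forest} $F=\{T_1,\dots,T_m\}$ of trees with leaves in $\{0,1\}$, put
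\[
v_F(\vec x)=\frac1m\sum_{i=1}^m T_i(\vec x).
\]
The forest predicts $F(\vec x)=1$ exactly when $v_F(\vec x)>\frac12$. The \emph{margin} of $\vec x$ is $|v_F(\vec x)-\frac12|$, and the \emph{depth} of $F$ is the largest depth of its trees. More generally, an \emph{additive ensemble} predicts $1$ exactly when a sum of decision trees with real leaf values is at least some threshold. This covers random forests, soft voting and boosted trees.

Throughout the main text, $\gamma,\varepsilon\in(0,\frac18]$ and $\ell=\ln(1/\varepsilon)$. Implicit constants are absolute unless stated otherwise.

\begin{definition}
A randomly drawn classifier $G$ is \emph{$(\gamma,\varepsilon)$-faithful} to $F$ if $\Pr_G[G(\vec x)\neq F(\vec x)]\le\varepsilon$ for every $\vec x$ of margin at least $\gamma$. For $b\in\{0,1\}$, we write $\len_b(G)$ for the largest size of a minimal sufficient reason, over all realizations of $G$ and all instances that they classify as $b$.
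\end{definition}

The classifier is drawn once and is deterministic afterwards. Under any distribution of labelled data, the expected error of a faithful $G$ is at most $\varepsilon$ plus the probability that $F$ fails to predict the correct label with margin $\gamma$. Note that $\len_b$ takes all instances into account, including those of small margin.

By Hoeffding's inequality, the majority vote of $\lceil \ell/(2\gamma^2)\rceil$ trees sampled from $F$ is $(\gamma,\varepsilon)$-faithful. For depth $d$ this gives the baseline $\len_0,\len_1=O(d\ell/\gamma^2)$.

\begin{example}\label{ex:parity}
Let $P_{m,d}$ be the forest of $m$ trees that compute the parities of $m$ disjoint blocks of $d$ features. Thus $P_{m,1}$ is the majority of $m$ features. Suppose that $G$ agrees with $P_{m,1}$ on \emph{all} instances of margin at least $\gamma$. Then every explanation given $G$ has more than $(\frac12-\gamma)m$ literals, since a shorter term can be completed to an instance of either class with margin at least $\gamma$. So bounds independent of $m$ require $\varepsilon>0$.
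\end{example}

\section{Voting Rules and Their Explanations}

We begin with a limit that applies to every classifier.

\begin{proposition}\label{prop:universal}
Let $m\ge\ell/\gamma^2$, and let $G$ be $(\gamma,\varepsilon)$-faithful to $P_{m,d}$. Then $\len_b(G)\ge d\ell/(32\gamma)$ for both $b\in\{0,1\}$.
\end{proposition}

This leaves a factor $1/\gamma$ between the limit and the baseline.

\subsection{Additive Votes}

One may hope to close this gap by pruning the forest, by reweighting it, or by training another ensemble to imitate it. At polynomial size, these methods gain at most logarithmic factors in the worst case.

\begin{proposition}\label{prop:flat}
Let $m\ge\ell/\gamma^2$, and let $G$ be $(\gamma,\varepsilon)$-faithful to $P_{m,1}$. If every realization of $G$ is an additive ensemble with at most $S$ leaves in total, then for both $b\in\{0,1\}$,
\[
\len_b(G)=\Omega\!\left(\frac{1}{\gamma^{2}\,\log(1/\gamma)\,\log^2(S/\gamma)}\right).
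\]
\end{proposition}

The trees of $G$ are arbitrary. The bound concerns minimal sufficient reasons, so it also applies to majoritary reasons. The proof plays two properties against each other. An additive ensemble is stable under small random changes of its input \cite{GL26}. A classifier that detects a small bias and has short explanations cannot be that stable.

\subsection{Traced Reasons}

We now keep the trees and replace the sum. A \emph{monotone circuit} is built from inputs, the constants $0$ and $1$, and $\land$ and $\lor$ gates. Its size is its number of gates and wires. As with the majority vote, switching a vote towards a class never moves the output away from that class.

\begin{definition}
Suppose that a monotone circuit outputs $1$ on some input. Its \emph{trace} is the set of inputs reached from the output by following all incoming wires at each $\land$ gate, and the first incoming wire of value $1$ at each $\lor$ gate. When the output is $0$, exchange the roles of $\land$ and $\lor$, and of $0$ and $1$. If the inputs are the votes of decision trees on $\vec x$, the \emph{traced reason} for $\vec x$ is the conjunction of the direct reasons of the trees in the trace.
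\end{definition}

Every gate that is visited has the value of the output. By induction on the gates, this value is forced by the inputs in the trace. Hence a traced reason is an abductive explanation. It is computed in linear time, by evaluating the trees and the circuit and then walking back once.

\begin{example}
A majoritary reason for a forest of nine trees forces five votes. Arrange the trees in three groups of three and take the majority of the group majorities, writing each majority as a disjunction of three pairs. A traced reason now forces only four votes. The new rule also amplifies a bias less well, so the two effects have to be weighed against each other.
\end{example}

\begin{definition}
A \emph{voting rule} is a probability distribution over monotone circuits with $N$ inputs. Its \emph{response} $\varphi(p)$ is the probability of output $1$ when the inputs are independent and equal to $1$ with probability $p$. The rule has \emph{cost} $(k_0,k_1)$ if, for every circuit in its support and every input with output $b$, the trace has at most $k_b$ elements. To \emph{apply} the rule to a forest $F$, draw a circuit and attach an independent, uniformly random tree of $F$ to each input.
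\end{definition}

The response is nondecreasing, and the resulting classifier satisfies $\Pr_G[G(\vec x)=1]=\varphi(v_F(\vec x))$. Our main result is the following.

\begin{proposition}\label{prop:main}
For every $w\in[1,1/\gamma]$ there is a voting rule with $O(\ell/\gamma^2)$ inputs and size $O(\gamma^{-3}\log^3\frac1{\gamma\varepsilon})$, whose response satisfies $\varphi(\frac12-\gamma)\le\varepsilon$ and $\varphi(\frac12+\gamma)\ge1-\varepsilon$, and whose cost is
\[
k_0=O\!\left(\frac{\ell\,w}{\gamma}\right),\qquad k_1=O\!\left(\frac{\ell}{w\,\gamma^{2}}\right).
\]
Applied to any forest $F$ of depth $d$, it gives a classifier $G$ that is $(\gamma,\varepsilon)$-faithful to $F$. For every realization of $G$, every instance classified as $b$ has a traced reason of size at most $dk_b$.
\end{proposition}

For $w=\gamma^{-1/2}$, both classes have explanations of size $O(d\ell\gamma^{-3/2})$. For $w=1/\gamma$, class $1$ has explanations of size $O(d\ell/\gamma)$. This matches Proposition~\ref{prop:universal} simultaneously in $d$, $\varepsilon$ and $\gamma$, while class $0$ stays within a constant factor of the baseline. The second setting suits applications in which adverse decisions are the ones that must be justified.

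The rule does not depend on the forest or on the data. For rational parameters it can be sampled in expected time polynomial in $1/\gamma$, $\ell$ and their bit length. It also applies to weighted majority votes, by sampling trees in proportion to their weights.

The basic component is a layered network with two arcs leaving each node. Each arc is labelled by one of about $w^2$ votes and is open when that vote is $1$. The network accepts when an open path crosses its roughly $w$ layers. It behaves like a branching process that is critical when half of the votes are $1$, and it therefore detects a bias of order $1/w$. Acceptance is explained by one path, hence by about $w$ votes. Rejection is explained by at most all of the roughly $w^2$ votes.

Applied to a much smaller bias $\gamma$, the network can be tuned to multiply it by about $w$. We feed many copies into the dual network, whose cheap class is the opposite one. If both networks have parameter $w$, the bias is multiplied by about $w^2$, and each class is explained with about $w\cdot w^2$ votes. This gives the exponent $3/2$.

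\subsection{Minimal Reasons}

For fixed $\varepsilon$, all the rules above satisfy $k_0k_1=O(\gamma^{-3})$, and stacking more networks gives the same product. A traced reason, however, takes the first available wire at each choice. Taking the cheaper alternative, in a circuit designed for the purpose, yields a further polynomial saving on most runs.

\begin{proposition}\label{prop:typical}
There is an absolute constant $c>0$ such that, for every fixed $\varepsilon$ and every sufficiently small $\gamma$, some voting rule of size $\mathrm{poly}(1/\gamma)$ has the following property. Let $G$ be obtained by applying it to a forest $F$ of depth $d$, and let $\vec x$ have margin at least $\gamma$. With probability at least $1-\varepsilon$, we have $G(\vec x)=F(\vec x)$ and the minimal sufficient reasons for $\vec x$ given $G$ have size at most $d\,\gamma^{-3/2+c}$.
\end{proposition}

The constant $c$ given by the proof is very small. Unlike Proposition~\ref{prop:main}, this statement gives no guarantee for instances of small margin. It shows that a lower bound with exponent $3/2$ cannot be obtained by examining only typical confident predictions.

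\subsection{Average and Maximum Sensitivity}

The \emph{sensitivity} of a Boolean function $f$ at $\vec x$ is the number of coordinates whose flip changes $f(\vec x)$. Its mean under the uniform distribution is the \emph{total influence} $I(f)$. Servedio and Tan asked how close $I(f)$ can be to the maximum sensitivity when $f$ is monotone \cite{ODonnell12}. Every sensitive coordinate occurs in every abductive explanation, so our voting rules have small maximum sensitivity. Their sharp response forces a large influence.

\begin{proposition}\label{prop:influence}
For every integer $s\ge1$ there is a monotone Boolean function $f$ of maximum sensitivity at most $s$ with $I(f)=\Omega(s^{2/3})$.
\end{proposition}

\section{Conclusion}

The length of exact explanations for a tree ensemble depends polynomially on how its votes are combined. At margin $\gamma$, additive ensembles of polynomial size need nearly $\gamma^{-2}$ features in the worst case. The same sampled trees, combined by a monotone circuit, admit explanations made of $O(\gamma^{-3/2})$ paths for both classes, or of the optimal $O(\gamma^{-1})$ paths for one class.

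Two questions are left open. The optimal worst-case exponent for both classes lies between $1$ and $3/2$, and we do not know its value. Moreover, our results are asymptotic: the constants have not been optimized and we report no experiments. It remains to be seen at which margins such rules become preferable in practice.

\section*{Proofs}

We write $\mu_p(f)$ for the probability that $f=1$ when its inputs are independent and equal to $1$ with probability $p$. A \emph{restriction} of $f$ is obtained by fixing some of its inputs.

\medskip
\noindent{\bf Proof of Proposition \ref{prop:universal}}

\begin{proof}
We treat $b=1$, the other case being symmetric. Let $k=\len_1(G)$. Draw $\vec x$, independently of $G$, so that its $m$ block parities are independent and equal to $1$ with probability $\frac12+2\gamma$. Put $\eta=8\gamma/(1+4\gamma)$. Obtain $\vec y$ from $\vec x$ as follows: in each block of parity $1$, independently with probability $\eta$, flip one uniformly chosen feature. The parities of $\vec y$ are then independent and equal to $1$ with probability $\frac12-2\gamma$.

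By Hoeffding's inequality, each of the events $v_{P_{m,d}}(\vec x)<\frac12+\gamma$ and $v_{P_{m,d}}(\vec y)>\frac12-\gamma$ has probability at most $e^{-2m\gamma^2}\le\varepsilon$. Faithfulness gives
\begin{equation}\label{eq:errors}
\Pr[G(\vec x)=1]\ge1-2\varepsilon,\qquad \Pr[G(\vec y)=1]\le2\varepsilon .
\end{equation}
Condition on $G$ and $\vec x$ with $G(\vec x)=1$. Take an explanation of size at most $k$, with $j_i$ literals in block $i$. The instance $\vec y$ satisfies it with probability at least $\prod_i(1-\eta j_i/d)\ge(1-\eta)^{k/d}$, because $1-\eta t\ge(1-\eta)^t$ for $t\in[0,1]$. Hence $2\varepsilon\ge(1-2\varepsilon)(1-\eta)^{k/d}$. Since $\gamma,\varepsilon\le\frac18$, we have $-\ln(1-\eta)\le16\gamma$ and $(1-2\varepsilon)/(2\varepsilon)\ge\varepsilon^{-1/2}$. Therefore $16\gamma k/d\ge\ell/2$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:flat}}

\medskip
We first relate a sharp response to influence.

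\begin{lemma}\label{lem:restriction}
Let $0<\delta\le\frac14$. If $\mu_{1/2+\delta}(f)-\mu_{1/2-\delta}(f)\ge\frac12$, then some restriction of $f$ has total influence at least $1/(8\delta)$.
\end{lemma}

\begin{proof}
By the mean value theorem, the derivative of $\mu_p(f)$ is at least $1/(4\delta)$ at some $p\in[\frac14,\frac34]$. This derivative equals $\sum_i\E[f(\vec x^{\,i\to1})-f(\vec x^{\,i\to0})]$, so it is at most the expected sensitivity under $\mu_p$.

Independently for each input, leave it free with probability $\frac12$. Otherwise fix it, choosing the value $1$ with probability $2p-\frac12$. Filling the free inputs uniformly produces the distribution $\mu_p$. Whether coordinate $i$ is sensitive depends only on the other coordinates, so it is independent of whether $i$ is free. The expected total influence of the restriction is therefore half the expected sensitivity under $\mu_p$.
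\end{proof}

In the next proof, Boolean functions take values in $\{-1,1\}$, and $\hat f(A)$ denotes a Fourier coefficient under the uniform distribution. We use two known results.
\begin{itemize}
\item[(A)] There is an absolute constant $C_0$ such that, if $f$ or its negation has a DNF of width $k$, then $\sum_{|A|>t}\hat f(A)^2\le2\cdot2^{-t/(C_0k)}$ for all $t\ge0$. This follows from H{\aa}stad's switching lemma; see \cite{LMN93} and \cite[Section 4.4]{ODonnell14}.
\item[(B)] If $g$ is the sign of a real polynomial of degree at most $D$ in $M$ Boolean variables, with $\mathrm{sgn}(0)=1$, then $I(g)\le8D\sqrt M$ \cite{GL26}.
\end{itemize}

\begin{proof}
By \eqref{eq:errors} with $d=1$, some realization of $G$ satisfies $\mu_{1/2+2\gamma}(G)-\mu_{1/2-2\gamma}(G)\ge1-4\varepsilon\ge\frac12$. By Lemma~\ref{lem:restriction}, it has a restriction $f$ with $I(f)\ge1/(16\gamma)$. This $f$ is an additive ensemble with at most $S$ leaves. Its class $b$ is described by a DNF of width $k=\len_b(G)\ge1$, whose terms are the restricted minimal sufficient reasons.

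Let $M=\lceil Ck\log(2k)\rceil$ for a large absolute constant $C$. By (A), $\sum_{|A|>M}|A|\hat f(A)^2\le1$. Let $\NS(f)$ be the probability that $f$ changes when each bit of a uniform input is flipped independently with probability $1/M$. We have the standard identities
\[
I(f)=\sum_A|A|\hat f(A)^2,\qquad \NS(f)=\frac12\sum_A\bigl(1-(1-2/M)^{|A|}\bigr)\hat f(A)^2 .
\]
For $0\le a\le M$ we have $1-(1-2/M)^a\ge1-e^{-2a/M}\ge a/(2M)$. It follows that
\begin{equation}\label{eq:ns}
I(f)\le1+4M\,\NS(f).
\end{equation}

Put $D=\lceil\log_2(SM)\rceil$, and replace by $0$ the value of every leaf of depth greater than $D$. The resulting classifier $\tilde f$ is the sign of a polynomial of degree at most $D$. It differs from $f$ on a fraction at most $S2^{-D}\le1/M$ of the inputs. Thus $\NS(f)\le\NS(\tilde f)+2/M$.

We bound $\NS(\tilde f)$ by the random partition argument of \cite{Peres04,DHK10}. Choose a uniform input $\vec z$, and assign each coordinate $i$ to an independent uniform bucket $\beta(i)\in\{1,\dots,M\}$. For $\vec y\in\{0,1\}^M$, let $g(\vec y)$ be the value of $\tilde f$ at $(z_i\oplus y_{\beta(i)})_i$. Then $g$ is the sign of a polynomial of degree at most $D$. Flipping a uniformly chosen coordinate of $\vec y$ flips each original coordinate independently with probability $1/M$. By (B),
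\[
\NS(\tilde f)=\E[I(g)]/M\le8D/\sqrt M .
\]

Now \eqref{eq:ns} gives $1/(16\gamma)\le9+32D\sqrt M$, so $k\log(2k)\log^2(2Sk)=\Omega(\gamma^{-2})$. If $k\ge\gamma^{-2}$ there is nothing to prove. Otherwise $\log(2k)=O(\log(1/\gamma))$ and $\log(2Sk)=O(\log(S/\gamma))$, and the claim follows.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:main}}

\medskip
We start with the layered network.

\begin{lemma}\label{lem:network}
For $\delta\in(0,\frac12]$ and $\eta\in(0,\frac14]$, there is a voting rule with $N=O(\delta^{-2}\log\frac1\eta)$ inputs, size $O(\delta^{-3}\log^2\frac1{\delta\eta})$ and cost $(N,\,O(\delta^{-1}\log\frac1\eta))$, whose response $\psi$ satisfies $\psi(\frac12-\delta)\le\eta$ and $\psi(\frac12+\delta)\ge1-\eta$.
\end{lemma}

\begin{proof}
Let $a=\lceil\log_2(4/\eta)\rceil$, so that $e^{-a}\le\eta/4$. Set
\begin{gather*}
N=\lceil2a/\delta^2\rceil,\qquad r=\lceil a/\delta\rceil,\qquad L=\lceil1/\delta\rceil+\lceil3a/\delta\rceil,\\
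R=\bigl\lceil(a+\lceil\log_2L\rceil)/\delta\bigr\rceil,\qquad H=\lceil4R/\delta\rceil .
\end{gather*}
Take layers $0,\dots,L$ of $H$ nodes each. Every node outside layer $L$ has two outgoing arcs. Each arc has a uniform endpoint in the next layer and a uniform label in $\{1,\dots,N\}$, all these choices being independent.

On input $\vec z\in\{0,1\}^N$, an arc with label $j$ is \emph{open} if $z_j=1$. The \emph{active} nodes of layer $0$ are its first $r$ nodes. A later node is active if it receives an open arc from an active node. The output is $1$ if layer $L$ has an active node. This is a monotone circuit of size $O(LH)$, with one $\land$ gate per arc, one $\lor$ gate per node of layers $1,\dots,L$, and a final $\lor$ gate. When the output is $1$, tracing follows a single path and reaches at most $L$ inputs. When it is $0$, the trace has at most $N$ elements. This proves the bounds on size and cost.

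Draw the inputs with probability $\frac12\pm\delta$, and let $\pi$ be their fraction of ones. By Hoeffding's inequality, $\pi$ deviates towards $\frac12$ by more than $\delta/2$ with probability at most $e^{-N\delta^2/2}\le\eta/4$. Now fix $\vec z$. Since the labels are independent, \emph{the arcs are open independently with probability $\pi$}, although each input labels many arcs. Let $Z_t$ be the number of active nodes in layer $t$. It suffices to bound the error by $\eta/2$ in each of the following two cases.

\emph{Case $\pi\le(1-\delta)/2$.} The process $Z_t$ is dominated by the sum of $r$ independent branching processes with offspring distribution $\mathrm{Bin}(2,\nu/2)$, where $\nu=1-\delta$. The probability $q_t$ that one such process reaches generation $t$ satisfies $q_{t+1}=\nu q_t(1-\nu q_t/4)$. Hence
\[
\frac1{q_{t+1}}\ge\frac1{\nu q_t}+\frac14\qquad\text{and}\qquad q_{t+1}\le e^{-\delta}q_t .
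\]
The first inequality gives $q_{\lceil1/\delta\rceil}\le4\delta$, and the second then gives $q_L\le4\delta e^{-3a}$. So
\[
\Pr[Z_L>0]\le rq_L\le8ae^{-3a}\le2e^{-a}\le\eta/2 .
\]

\emph{Case $\pi\ge(1+\delta)/2$.} Reveal one at a time the arcs leaving the active nodes of layer $t$. While fewer than $R$ nodes of layer $t+1$ have been activated, each arc activates a new one with probability at least $\pi(1-R/H)\ge\pi':=\frac12+\frac\delta4$. Thus, given the past, $Z_{t+1}$ dominates $\min\{R,\mathrm{Bin}(2Z_t,\pi')\}$.

The number $\xi=((1-\pi')/\pi')^2$ satisfies $(1-\pi'+\pi'\xi)^2=\xi$ and $\xi\le e^{-2\delta}$. Consequently $\E[\xi^{Z_{t+1}}]\le\E[\xi^{Z_t}]+\xi^R$, and
\[
\Pr[Z_L=0]\le\E[\xi^{Z_L}]\le\xi^r+L\xi^R\le\eta/2 . \qedhere
\]
\end{proof}

We use three operations on voting rules.
\begin{itemize}
\item \emph{Duality.} Exchanging $\land$ with $\lor$ and $0$ with $1$ exchanges the two costs and replaces $\psi(p)$ by $1-\psi(1-p)$. So Lemma~\ref{lem:network} also holds with its costs exchanged.
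\item \emph{Composition.} Feed the inputs of an outer rule with independent copies of an inner rule, on disjoint sets of inputs. The responses compose. The new trace is the union of the traces of the copies that lie in the outer trace, so the costs multiply class by class.
\item \emph{Recentering.} Fix $\gamma$. Say that a rule has \emph{gap $\Delta$ around $t_0$} if $\varphi(\frac12-\gamma)\le t_0-\Delta$ and $\varphi(\frac12+\gamma)\ge t_0+\Delta$. For $t\in(0,1)$ put $\alpha=\min\{t,1-t\}$. Use the rule with probability $\alpha$, the constant circuit $1$ with probability $t-\alpha t_0$, and the constant circuit $0$ otherwise. These probabilities are nonnegative. The new response is $\alpha\varphi+t-\alpha t_0$, so the new rule has gap $\alpha\Delta$ around $t$. Its cost is no larger.
\end{itemize}
We say that a rule has \emph{gap $\Delta$} if it has gap $\Delta$ around some point. The rule that returns its single input has gap $\gamma$ and cost $(1,1)$.

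\begin{lemma}\label{lem:amplify}
Let $P$ be a rule with gap $\Delta>0$ and cost $(k_0,k_1)$, and let $1\le w\le1/\Delta$. There is a rule with gap $w\Delta/8$ and cost $(O(w^2k_0),O(wk_1))$. There is also one with the same gap and cost $(O(wk_0),O(w^2k_1))$. Each consists of $O(w^2)$ recentered copies of $P$ and a circuit of size $O(w^3\log^2(2w))$.
\end{lemma}

\begin{proof}
Take the rule of Lemma~\ref{lem:network}, or its dual, with $\delta=1/(8w)$ and $\eta=\frac14$. Its response $\psi$ increases by at least $\frac12$ on $[\frac12-\delta,\frac12+\delta]$. Split this interval into $J=\lceil4\delta/\Delta\rceil\le2/(w\Delta)$ equal parts, each of half-length at most $\Delta/4$. On one of them, $\psi$ increases by at least $1/(2J)\ge w\Delta/4$. The midpoint $t$ of this part lies in $[\frac14,\frac34]$, so recentering $P$ at $t$ gives gap $\Delta/4$ around $t$. Compose the two rules. As $\psi$ is nondecreasing, the composite response increases by at least $w\Delta/4$ between $\frac12-\gamma$ and $\frac12+\gamma$.
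\end{proof}

\begin{proof}[Proof of the proposition]
Apply Lemma~\ref{lem:amplify} to the one-input rule. This gives a rule with $O(w^2)$ inputs, gap $w\gamma/8$ and cost $(O(w^2),O(w))$. Recenter it at $\frac12$, which leaves gap $\delta=w\gamma/16$. Feed copies of it to the dual of the rule of Lemma~\ref{lem:network}, with this $\delta$ and with $\eta=\varepsilon$. That outer rule has $O(\ell/\delta^2)$ inputs and cost $(O(\ell/\delta),O(\ell/\delta^2))$.

The composite has the required response. It has $O(w^2\ell/\delta^2)=O(\ell/\gamma^2)$ inputs, and its costs are
\[
k_0=O\!\left(w^2\cdot\frac{\ell}{w\gamma}\right)=O\!\left(\frac{\ell w}{\gamma}\right),\qquad
k_1=O\!\left(w\cdot\frac{\ell}{w^2\gamma^2}\right)=O\!\left(\frac{\ell}{w\gamma^2}\right).
\]
Its size is $O(\ell\delta^{-2}w^3\log^2(2w)+\delta^{-3}\log^2\frac1{\delta\varepsilon})=O(\gamma^{-3}\log^3\frac1{\gamma\varepsilon})$. Faithfulness follows because the response is nondecreasing. Each tree in a trace contributes at most $d$ literals to the traced reason.

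It remains to justify the remark on sampling time. The only parameters not given by a formula are the centers used for recentering, and these are obtained from values of the network's response $\psi$. For each $\pi\in\{0,1/N,\dots,1\}$, the process $Z_t$ is a Markov chain on $\{0,\dots,H\}$, whose rational transition probabilities are computed by revealing arcs one at a time. Averaging over the binomial distribution of $N\pi$ evaluates $\psi$ exactly at any rational point in polynomial time.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:typical}}

\begin{proof}
We insert an iterated formula between two amplifiers. For this formula, the product of the two mean costs will be strictly smaller than the cube of the amplification.

\emph{Step 1: a formula on eight inputs.} Let
\[
\Phi=\bigl((z_1\land z_2)\lor(z_3\land z_4)\bigr)\land\bigl((z_5\land z_6)\lor(z_7\land z_8)\bigr).
\]
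Its response $(1-(1-p^2)^2)^2$ is below $p$ at $p=0.5$ and above $p$ at $p=0.9$. Fix a point $p$ in between where it equals $p$, and draw the inputs from $\mu_p$.

Call $1$ the \emph{neutral} value of a $\land$ gate and $0$ the neutral value of a $\lor$ gate. Number the levels $1,2,3$ from the bottom. A child of a gate at level $j$ is neutral with probability $r_j$, where $r_1=p$, $r_2=1-r_1^2$ and $r_3=1-r_2^2$. We have $r_3^2=p$.

Give each wire a slope $w$ and two costs $u^{(0)},u^{(1)}$. For the right wire of a gate, all three equal $1$. For the left wire of a gate at level $j$, the slope is $r_j$, the cost of the gate's neutral value is $r_j$, and the cost of the other value is $r_j^2$. Multiplying along the path from input $i$ to the output gives numbers $w_i,u_i^{(0)},u_i^{(1)}\in(0,1]$ with
\begin{equation}\label{eq:cube}
u_i^{(0)}u_i^{(1)}=w_i^3 .
\end{equation}
When $\Phi=b$, a \emph{certificate} is a set of inputs of value $b$ that forces the output. Its cost is the sum of their $u_i^{(b)}$.

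Move the probability of each input $i$ at speed $w_i$. A child of a gate matters exactly when its sibling is neutral. So level $j$ multiplies the speed of the output probability by $r_j(1+r_j)$.

Next take the trace as the certificate, and consider its mean cost conditional on the output. If a gate at level $j$ has its neutral value, both wires are followed, and the mean cost is multiplied by $1+r_j$. Otherwise the left wire is followed with conditional probability $1/(1+r_j)$ and the right wire with the remaining probability. The multiplier is then $(r_j^2+r_j)/(1+r_j)=r_j$.

Hence the speed of the output and the product of the two conditional mean costs are both equal to
\[
\prod_{j=1}^3r_j(1+r_j)=\prod_{j=1}^3\frac{r_j^2(1-r_j^2)}{r_j(1-r_j)}=1,
\]
where the product telescopes.

Now change the certificate on a single input. On $(1,0,1,0,0,0,0,0)$ the trace is $\{2,4\}$, of cost $p(1+r_2)$. Use $\{5,7\}$ instead, of cost $p^2(1+r_2)$. The resulting conditional mean costs $c_0,c_1>0$ satisfy $\theta:=\sqrt{c_0c_1}<1$.

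\emph{Step 2: iteration.} Let $\Phi_h$ be the $h$-fold composition of $\Phi$, on $8^h$ inputs. From now on, $w_i$ and $u_i^{(b)}$ denote the products along the paths of $\Phi_h$, so \eqref{eq:cube} still holds. Choose certificates recursively, using in each copy of $\Phi$ only the values of its eight children. Conditional on these values, the eight subformulas are independent, and each is conditioned only on its own value. Under $\mu_p$, the formula $\Phi_h$ therefore has output probability $p$, speed $1$, and conditional mean costs $c_0^h$ and $c_1^h$.

Take $h=\lfloor\beta\ln(1/\gamma)\rfloor$, where $\beta>0$ is a small absolute constant. Each requirement on $h$ below has the form $C^h\le\gamma^{-1/8}$ for an absolute constant $C$. There are finitely many of them, so they all hold when $\beta$ is small enough.

\emph{Step 3: the inputs of $\Phi_h$.} Put $W=\gamma^{-1/4}$ and
\[
a_i^{(b)}=W\,\frac{u_i^{(b)}}{w_i}\Bigl(\frac{\theta}{c_b}\Bigr)^h .
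\]
By the choice of $h$, all these numbers are at least $1$. By \eqref{eq:cube}, $a_i^{(0)}a_i^{(1)}=W^2w_i\le1/\gamma$. Starting from the one-input rule, we may therefore apply the first form of Lemma~\ref{lem:amplify} with parameter $a_i^{(0)}$, and then the second form with parameter $a_i^{(1)}$. Recenter the result at $p$ and call it $Q_i$. With $\tau=(1-p)\sqrt\gamma/64$, the rule $Q_i$ has gap $\tau w_i$ around $p$. Its cost for class $b$ is
\begin{equation}\label{eq:leafcost}
O\bigl(a_i^{(b)}a_i^{(0)}a_i^{(1)}\bigr)=O\bigl(W^3u_i^{(b)}(\theta/c_b)^h\bigr).
\end{equation}

Feed input $i$ of $\Phi_h$ with $Q_i$, using independent circuits on disjoint inputs. Apply the recentering operation with $t_0=p$ and $t=\frac12$. Finally, feed independent copies of the result to the balanced rule of Proposition~\ref{prop:main} for margin $\tau/4$ and error $\varepsilon/2$. For fixed $\varepsilon$, this outer rule has both costs $O(\tau^{-3/2})$, and the whole rule has size $\mathrm{poly}(1/\gamma)$.

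\emph{Step 4: analysis.} Let $\vec x$ have margin at least $\gamma$, and let $b=F(\vec x)$. Consider first an ideal experiment, in which the outputs of all copies of the $Q_i$ are replaced by independent bits. Such a bit equals $1$ with probability $p+\tau w_i$ if $b=1$, and with probability $p-\tau w_i$ if $b=0$.

The output probability of $\Phi_h$ is multilinear in its input probabilities, with second partial derivatives bounded by $2$. In the ideal experiment it is thus $p\pm\tau+O(64^h\tau^2)$. By the choice of $h$, the error term is at most $\tau/2$ in absolute value. After recentering, the inputs of the outer rule have bias at least $\tau/4$ towards $b$. So the final output is $b$ with probability at least $1-\varepsilon/2$.

The ideal input distribution of one copy of $\Phi_h$ is within total variation distance $8^h\tau$ of $\mu_p$, and every certificate has cost at most $8^h$. The mean cost conditional on output $b$ is therefore at most $c_b^h+O(64^h\tau)\le2c_b^h$.

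When the final output is $b$, select the certificate of each copy of $\Phi_h$ that lies in the outer trace. The outer trace depends only on the outer circuit and the values of its inputs. Charge each selected copy of $Q_i$ the bound \eqref{eq:leafcost}. The expected total charge is
\[
O\bigl(\tau^{-3/2}\cdot c_b^h\cdot W^3(\theta/c_b)^h\bigr)=O\bigl(\gamma^{-3/2}\theta^h\bigr).
\]
By Markov's inequality, with probability at least $1-\varepsilon$ the output is $b$ and the total charge is $O(\gamma^{-3/2}\theta^h)$, where the constant depends on $\varepsilon$.

In the real experiment, the copies of the $Q_i$ are independent, and each outputs $b$ with at least its ideal probability. Couple the two experiments so that every ideal value $b$ is also a real value $b$. On the event above, the selected copies have value $b$ in the real experiment, and they force $G(\vec x)=b$. The conjunction of their traced reasons is an abductive explanation of size $O(d\gamma^{-3/2}\theta^h)$. Since $\theta^h=O(\gamma^{\beta\ln(1/\theta)})$, the statement holds with $c=\frac12\beta\ln(1/\theta)$.
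\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:influence}}

\begin{proof}
Apply Proposition~\ref{prop:main} with $\varepsilon=\frac18$ and $w=\gamma^{-1/2}$. Both costs are at most $C\gamma^{-3/2}$ for an absolute constant $C$. By averaging, some circuit $g$ in the support of the rule satisfies $\mu_{1/2+\gamma}(g)-\mu_{1/2-\gamma}(g)\ge\frac12$. By Lemma~\ref{lem:restriction}, it has a restriction $f$ with $I(f)\ge1/(8\gamma)$.

The function $f$ is monotone. Every coordinate that is sensitive for $f$ belongs to the trace of $g$ on the corresponding input, so the maximum sensitivity of $f$ is at most $C\gamma^{-3/2}$. For large $s$, take $\gamma=(C/s)^{2/3}$. For the finitely many remaining values of $s$, take $f(\vec x)=x_1$.
\end{proof}

\end{document}
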